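# An Energy–Time Advantage for Determinant Comparison in Local Thermodynamic Hardware, and None for Matrix Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamic computers have been proposed as a cheaper alternative to digital computers for linear algebra. We compare the two within one physical model: Langevin systems with local couplings in $D=2$ or $3$ spatial dimensions. Stiffness and density are polylogarithmic, size and runtime are polynomial, couplings are exact, and the clock is free. The cost is worst-case entropy production times runtime. We consider $d\times d$ positive definite matrices with a fixed condition number bound $\kappa\ge7$ and a sufficiently small fixed error. Up to polylogarithmic factors, a slowly driven equilibrium machine compares $\ln\det A$ with a given threshold at cost $d^{1+4/D}$. Every digital machine needs $d^{2+4/D}$, even with reversible or randomized logic. This separation uses no complexity conjecture. For linear systems the optimal cost over all machines is $d^{1+4/D}$, and for matrix inversion and Lyapunov equations it is $d^{2+4/D}$. Digital machines attain these three optima. The matching lower bounds follow from a transport inequality: up to hardware and logarithmic factors, moving $I$ nats a large distance $L$ in time $\tau$ produces entropy at least $IL^2/\tau$.

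## I. Introduction

A network of oscillators in a heat bath has equilibrium statistics that encode linear algebra. Aifer et al. [1] turned this fact into algorithms for four problems. The mean solves a linear system, the covariance inverts a matrix or solves a Lyapunov equation, and the free energy gives a determinant. They found that energy can be traded against time in their linear solver, and they asked how small the product can be made by any thermodynamic algorithm. Behind this lies the question that motivates the field: can such a machine beat every digital one?

Later work has bounded the cost of a prescribed transformation. Rolandi et al. [2] used the Wasserstein speed limit [3] to bound the energy–time product in terms of the initial and final distributions, and they designed nearly optimal driving for matrix inversion. Whitelam [4] applied the same limit to a thermodynamic computer running a program. These bounds depend on how the answer is encoded, so they do not determine the cost of the problem itself. Valiant [5] gave physical algorithms for matrix multiplication that improve on known digital ones. To establish an advantage, however, one also needs a lower bound against all digital algorithms.

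Here we obtain such bounds by placing both kinds of machine in space and charging both for the entropy they produce. For worst-case, well-conditioned inputs in the model of Sec. IV, we find the optimal energy–time product for three of the four problems, up to polylogarithmic factors. Digital logic attains it in each case. For the determinant, posed as comparison with a threshold, we construct a thermodynamic machine that beats every digital machine by a factor of nearly $d$. We know of no earlier separation of this kind.

Several ingredients have precedents. Lower bounds from communication are classical in VLSI theory [6–8], where the energy of a wire is part of the model. Grover's information friction [9] also postulates a cost for moving bits. We derive such a cost from the Langevin equation. The derivation starts from the known relation between information flow and entropy production [10,11]. It then uses a random growth process to solve a hierarchy of entropy inequalities, a device due to Lacker, Yeung and Zhou [12]. We use the Gap-Hamming theorem of Chakrabarti and Regev [13] and the mesh algorithm of Stout [14]. Our analysis of slow driving adapts arguments from Refs. [15–17]. Making a coupling parameter dynamical is familiar from $\lambda$-dynamics [18], and writing a circuit with feedback as a determinant goes back at least to Ref. [19].

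## II. Results

### A. Energy–time scaling

A machine is a set of $n$ cells of $\mathbb Z^D$, with $D\in\{2,3\}$. Each cell holds at most $K$ Langevin coordinates, and these interact with neighboring cells through forces of stiffness at most $K$. The forces may be nonlinear, time dependent and nonconservative. Each input number is supplied at one cell, and the designer chooses where.

We write $\tau$ for the runtime and $\Sigma$ for the mean entropy production, which is the dissipated energy in units of $k_BT$. A family of machines is *admissible* if $K$ is polylogarithmic in $d$ and $n,\tau$ are polynomially bounded. Tildes hide polylogarithmic factors. Full definitions are in the Methods, and all proofs are in the Supplemental Information.

| Problem | Digital machines | All machines |
|---|---|---|
| Linear system | $\tilde\Theta(d^{1+4/D})$ | $\tilde\Theta(d^{1+4/D})$ |
| Matrix inverse | $\tilde\Theta(d^{2+4/D})$ | $\tilde\Theta(d^{2+4/D})$ |
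| Lyapunov equation | $\tilde\Theta(d^{2+4/D})$ | $\tilde\Theta(d^{2+4/D})$ |
| Determinant comparison | $\tilde\Theta(d^{2+4/D})$ | $\tilde O(d^{1+4/D})$ |

**Table I. Least worst-case value of $\Sigma\tau$ over admissible machines.** The condition number bound $\kappa\ge7$ and the error $\varepsilon\le\varepsilon_0$ are fixed, where $\varepsilon_0$ is an absolute constant. The two exponents are $3$ and $4$ in the plane, and $7/3$ and $10/3$ in three dimensions.

### B. The cost of moving information

Dragging $I$ particles a distance $L$ through a viscous fluid in time $\tau$ dissipates energy of order $IL^2/\tau$. Information obeys the same law, however it is encoded.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every overdamped or underdamped machine of Sec. IV A. Let $S$ be a random input with finitely many values, constant outside a set of source cells. Let $V_0$ be a set of cells at distance at least $L$ from the sources, where $L\ge C[K+\ln n+\ln(1+H(S))]$. Then the final state $Z_{V_0}(\tau)$ of these cells satisfies*

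$$
I\big(S;Z_{V_0}(\tau)\big)\le CK^3\left[\ln(2+Kn\tau)\,\frac{\Sigma\tau}{L^2}+\frac1L\right],
\tag{1}
$$

*where $\Sigma$ is averaged over $S$.*

The reason is that information can enter a region only if entropy is produced at its boundary and further information is waiting just outside. The second quantity plays the role of the particle density. The width of the channel enters only through a logarithm, so spreading a signal over many weak wires does not evade the bound.

### C. Linear systems, inverses and Lyapunov equations

The entries of $A$ occupy a region of diameter $\tilde\Omega(d^{2/D})$. For any placement of inputs and outputs, some linear systems force order $d$ nats to travel this far. Some inversions force order $d^2$ nats to do so.

**Theorem 2.** *Fix $D\in\{2,3\}$, $\kappa\ge7$ and $0<\varepsilon\le\varepsilon_0$. Every admissible machine that solves linear systems has worst-case cost $\Sigma\tau=\tilde\Omega(d^{1+4/D})$. Every admissible machine that inverts matrices or solves Lyapunov equations has $\Sigma\tau=\tilde\Omega(d^{2+4/D})$. Overdamped digital machines attain these bounds up to polylogarithmic factors.*

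The linear solver of Ref. [1] has an energy–time product proportional to $d$, on a device in which every pair of oscillators is directly coupled. Theorem 2 shows that no local implementation can retain that scaling.

### D. Weighing a determinant

In *determinant comparison* the input is a matrix $A$ and a threshold $\xi$. The task is to decide whether $\ln\det A\le\xi-\varepsilon$ or $\ln\det A\ge\xi+\varepsilon$.

The potential $\frac12|Tx|^2$ has free energy $\ln|\det T|$, up to a constant. Suppose that $T=\exp(\Theta\ln A)$ with $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d)$. The free energy is then

$$
\ln\det T=\sum_{i=1}^d\theta_i\,(\ln A)_{ii}.
\tag{2}
$$

If the $\theta_i$ are themselves physical coordinates, the thermal motion of $x$ exerts a constant force $-(\ln A)_{ii}$ on each of them. A lever that ties them together feels the total force $-\ln\det A$. We balance this against an applied force $\xi$ and observe which way the lever tips.

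The difficulty is to realize Eq. (2) with local springs. Long wires are noisy, and their own free energy could swamp an answer that is needed to constant absolute accuracy. We arrange the wires as a feed-forward network closed by one feedback loop. Their fluctuations then contribute exactly a factor of one to the determinant, so they never have to be suppressed.

> **Determinant Weighing Protocol**
>
> 1. Start with independent oscillators at equilibrium.
> 2. During the first half of the run, slowly switch on the network and the lever. This raises $\lambda$ from $0$ to $1$ in the potential (E4). Each spring depends on at most one entry of $A$.
> 3. During the second half, slowly couple the lever to the network and apply the force $\xi$. This raises $s$ from $0$ to $1$.
> 4. Read the coordinate at the root of the lever. Report $\ln\det A<\xi$ if it is positive, and $\ln\det A>\xi$ otherwise.

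**Theorem 3.** *Fix $D\in\{2,3\}$, $\kappa>1$ and $\varepsilon>0$. There is a time $\tau_0=\tilde O(d^{1+4/D})$ with the following property. For every polynomially bounded $\tau\ge\tau_0$, an admissible overdamped machine solves determinant comparison in time $\tau$ with $\Sigma\le\tau_0/\tau$. Its forces derive from a local potential, and its driving schedule does not depend on the input.*

Given a controller that reads one bit per run and resets $\xi$, bisection with majority votes estimates $\ln\det A$ to additive error $O(\varepsilon)$ in polylogarithmically many runs.

### E. Comparison with digital machines

We call a machine digital if it carries logical bits that are updated by local rules, and if flipping a bit displaces the coordinate that stores it (Sec. IV C). Gates may be reversible and may run at different speeds. Shared random bits are free.

**Theorem 4.** *Fix $D\in\{2,3\}$, $\kappa\ge7$ and $0<\varepsilon\le\varepsilon_0$. Every admissible digital machine that solves determinant comparison has worst-case cost $\Sigma\tau=\tilde\Omega(d^{2+4/D})$. An overdamped digital machine attains this bound up to polylogarithmic factors.*

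Thus in time $\tau_0$ the weighing protocol dissipates at most $k_BT$. Any digital machine that is as fast dissipates $\tilde\Omega(d)\,k_BT$.

The log-determinant is sensitive to a sum of order $d^2$ small products of distant matrix entries. To find the sign of this sum, a digital machine must exchange order $d^2$ bits. The thermodynamic machine adds the products as static forces, and holding a static force dissipates nothing.

## III. Discussion

Aifer et al. distinguished algorithms based on first moments, second moments and free energies, and asked whether this hierarchy is related to computational hardness. Table I gives it a meaning for their four problems. Those solved by moments have outputs with many entries. Delivering the output is the dominant cost, and digital logic does this optimally. The problem solved by a free energy has a short output, and here equilibrium fluctuations replace communication that digital logic cannot avoid.

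The results are asymptotic and concern worst-case inputs. The hidden factors are large, and we make no claim about present hardware. The weighing protocol is slow, and its advantage lies in the product $\Sigma\tau$. It also assumes exact couplings, and we have not analyzed fabrication errors.

We have not proved that $d^{1+4/D}$ is optimal for determinant comparison among all machines. Nor have we determined the optimal dependence on $\kappa$ and $\varepsilon$. It would also be interesting to know which other partition functions can be weighed more cheaply than they can be computed.

## IV. Methods

### A. Machines

Distances are in the maximum norm, and $N(z)$ is the set of cells within distance one of $z$. Cell $z$ holds a vector $x_z$ of at most $K$ coordinates, where $K\ge1$. It also holds at most $K$ input numbers and at most $K$ outputs. Each output is a fixed function of the final state of its cell.

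The force $F_z$ depends on $x_{N(z)}$, on the inputs in $z$, and on time. It is piecewise continuous in time and smooth in $x$, with bounded derivatives of every positive order. Its stiffness obeys $\|\partial F_z/\partial x_{z'}\|\le K$. Some bound of this kind is needed, since rescaling $x$ changes $\tau$ without changing $\Sigma$.

We set temperature, friction and mass to one. The overdamped and underdamped dynamics are respectively

$$
dx_z=F_z\,dt+\sqrt2\,dW_z,
$$

$$
dx_z=v_z\,dt,\qquad dv_z=(F_z-v_z)\,dt+\sqrt2\,dW_z .
$$

In the underdamped case we also require $F_z$ to be $K$-Lipschitz in time. The initial state is a standard Gaussian.

Let $p$ be the density of the full state for a given input. The entropy production is the usual quantity

$$
\Sigma=\int_0^\tau\sum_z\sigma_z\,dt,\qquad \sigma_z=\mathbb E|\nu_z|^2 .
$$

Here $\nu_z=F_z-\nabla_{x_z}\ln p$ in the overdamped case, and $\nu_z=-v_z-\nabla_{v_z}\ln p$ in the underdamped case.

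### B. Problems

The matrix $A$ is symmetric, and each $A_{ij}$ with $i\le j$ is supplied at one cell. We write $M=A-\mathbb I$ and assume $\|M\|\le(\kappa-1)/(\kappa+1)$. Every positive definite matrix of condition number at most $\kappa$ has this form after scaling.

- *Linear system:* given a unit vector $b$, output $A^{-1}b$ with relative Euclidean error at most $\varepsilon$.
- *Inverse:* output $A^{-1}$ with relative Frobenius error at most $\varepsilon$.
- *Lyapunov equation:* given a positive definite $R$ with $\|R\|=1$, output the solution of $A\Xi+\Xi A=R$ with relative Frobenius error at most $\varepsilon$.
- *Determinant comparison:* given $|\xi|\le d\ln\kappa$ with $|\ln\det A-\xi|\ge\varepsilon$, output the sign of the difference.

A machine must succeed with probability at least $2/3$ on every valid input. Its cost is the supremum of $\Sigma\tau$ over those inputs.

### C. Digital machines

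A machine is *digital* if it has the following logical description. Each coordinate carries a bit, initially zero, and there is a fixed list of polynomially many *operations*. An operation consists of a coordinate $i$ in a cell $z$, times $s<t$, and a rule. The rule reads the inputs in $z$ and the bits of $N(z)$ at time $s$, and decides whether the operation *fires*. Firing flips bit $i$ at time $t$. Outputs are functions of the final bits in their cells.

For every valid input, two conditions tie this description to the physics.

1. Operations that fire on the same coordinate have disjoint intervals $(s,t)$.
2. When an operation fires, the laws of $x_i(s)$ and $x_i(t)$ are at 2-Wasserstein distance at least $1/K$.

A randomized digital machine is a probability distribution over such machines with a common layout and runtime. Its success probability and entropy production are averaged. The definition need not cover computers whose logical steps are triggered by thermal noise.

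### D. Assumptions

The same idealizations apply to both kinds of machine.

- The initial state, the placement of inputs and the final readout are free.
- Explicit time dependence of the forces is free, but carries no information about the input.
- Forces are implemented exactly, as in Ref. [1].

Throughout, $C$ and $c$ are positive constants whose values may change. A quantity is *negligible* if it is $d^{-\omega(1)}$, uniformly in the input and in time.

# Supplemental Information

Appendix A proves Theorem 1. Appendices B and C prove the lower bounds in Theorems 2 and 4. Appendix D develops two tools, which are used for Theorem 3 in Appendix E and for the digital upper bounds in Appendix F.

## Appendix A: Information transport

Expectations in this appendix include the input $S$, and $\|\cdot\|$ applied to a random vector is its $L^2$ norm. We take $L$ to be an integer. The Gaussian initial state and smooth forces make the densities smooth, positive and rapidly decreasing, which justifies the integrations by parts.

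### 1. Flow across a boundary

Let $V$ be a set of cells containing no source, and put $I_V(t)=I(S;Z_V(t))$. Define the orthogonal projection

$$
\delta Y=\mathbb E[Y\mid S,Z_V]-\mathbb E[Y\mid Z_V].
$$

Let $p^S_V$ and $p_V$ be the densities of $Z_V$ with and without conditioning on $S$. Set $g_z=\nabla_z\ln(p^S_V/p_V)$, where $\nabla_z$ acts on $x_z$ in the overdamped case and on $v_z$ in the underdamped case.

These densities obey Fokker–Planck equations with forces $\mathbb E[F_z\mid S,Z_V]$ and $\mathbb E[F_z\mid Z_V]$. Differentiating their relative entropy gives

$$
\dot I_V=\sum_{z\in V}\big(\langle g_z,\delta F_z\rangle-\|g_z\|^2\big).
$$

A marginal score is the conditional expectation of the full score, so $\delta(\nabla_z\ln p)=g_z$. Thus $\delta\nu_z$ equals $\delta F_z-g_z$ in the overdamped case and $-g_z$ in the underdamped case. Each summand is unchanged when $g_z$ is replaced by $\delta F_z-g_z$. In both cases it therefore has the form

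$$
\langle u_z,\delta F_z\rangle-\|u_z\|^2,\qquad \|u_z\|^2\le\sigma_z .
$$

Let $\partial V=\{z\in V:N(z)\not\subset V\}$. For other $z\in V$ we have $\delta F_z=0$, so the summand is nonpositive.

For $z\in\partial V$, write $F_z=F'_z+F''_z$, where $F'_z$ is the projection of $F_z$ onto the ball of radius $B$. Since $z$ is not a source, $F'_z$ is a fixed function of $x_{N(z)}$. Pinsker's inequality gives

$$
\|\delta F'_z\|^2\le2B^2\,I(S;Z_{N(z)}\mid Z_V)=2B^2\,(I_{V\cup N(z)}-I_V).
$$

Also $\langle u_z,\delta F''_z\rangle-\|u_z\|^2\le\|F''_z\|^2/4$. For every $\mu>0$, it follows that

$$
\dot I_V\le\sum_{z\in\partial V}\Big[\mu\,(I_{V\cup N(z)}-I_V)+c_z(t)\Big],
\qquad c_z=\frac{B^2\sigma_z}{2\mu}+\frac{\|F''_z\|^2}4 .
\tag{A1}
$$

### 2. Averaging over boundaries

Let $V_r$, $r\ge0$, be the Markov chain that starts at $V_0$ and in which each $z\in\partial V_r$ adds $N(z)$ at rate one. When a source is added, send the chain to an absorbing state $\dagger$. Put $\partial\dagger=\emptyset$ and $I_\dagger=H(S)$. Then (A1) remains valid, because $H(S)$ bounds every mutual information with $S$.

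The first part of the sum in (A1) is $\mu$ times the generator of this chain. Consequently, for each $r\ge0$,

$$
\frac d{dt}\,\mathbb E\,I_{V_{r+\mu(\tau-t)}}(t)\le\sum_z c_z(t)\,\mathbb P\big(z\in\partial V_{r+\mu(\tau-t)}\big).
$$

A boundary cell leaves the boundary at rate at least one and never returns. Hence $\int_0^\infty\mathbb P(z\in\partial V_r)\,dr\le1$.

Take $\mu=\rho/\tau$, integrate over $t\in[0,\tau]$, and average over $r\in[0,\rho]$. Since $I_V$ increases with $V$ and $I_V(0)=0$ for $V\ne\dagger$, we obtain

$$
I_{V_0}(\tau)\le H(S)\,\mathbb P(V_{2\rho}=\dagger)+\frac{B^2\Sigma\tau}{2\rho^2}+\frac1{4\rho}\int_0^\tau\sum_z\|F''_z\|^2dt .
\tag{A2}
$$

To bound the first term, realize the chain by giving each cell an independent unit exponential delay between joining the set and adding its neighbors. Reaching a source by time $2\rho$ requires a self-avoiding path of $L$ cells with total delay at most $2\rho$. With $\rho=L/400$, this has probability at most

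$$
n\,26^L(2\rho)^L/L!\le ne^{-L}.
$$

### 3. Large forces

We claim that $B^2=CK^3\ln(2+Kn\tau)$ gives

$$
\int_0^\tau\sum_z\|F''_z\|^2dt\le CK^2\Sigma+1 .
\tag{A3}
$$

It suffices to prove this for a fixed input.

*Overdamped case.* Fix a coordinate $i$ and a time $t$, and put $\phi(s)=(1-K(t-s))_+$ for $s\in[0,t]$. Shift the path infinitesimally by $\phi(s)e_i$ and apply Girsanov's theorem, as in Ref. [20]. This yields $\mathbb E\,\partial_if(x(t))=\mathbb E[f(x(t))\mathcal M]$ for test functions $f$, where

$$
\mathcal M=\phi(0)x_i(0)+\frac1{\sqrt2}\int_0^t(\phi'e_i-\phi\,\partial_iF)\cdot dW .
$$

Thus $\partial_i\ln p=-\mathbb E[\mathcal M\mid x(t)]$. Since $|\partial_iF|^2\le27K^2$, the stochastic integral has quadratic variation at most $20K$. Jensen's inequality gives

$$
\mathbb E\,e^{a\,\partial_i\ln p}\le e^{21Ka^2/2}\qquad(a\in\mathbb R).
\tag{A4}
$$

Now $|F''_z|\le|\nu_z|+(|\nabla_z\ln p|-B)_+$. Applying (A4) to each coordinate at level $B/\sqrt K$ gives

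$$
\|F''_z\|^2\le2\sigma_z+CK^2e^{-B^2/(42K^2)},
$$

which implies (A3).

*Underdamped case.* We need (A3) only for $\tau\ge1$. By the Gaussian logarithmic Sobolev inequality, the law of a velocity $v_i$ has relative entropy at most $\mathbb E\nu_i^2/2$ with respect to $\mathcal N(0,1)$. The variational formula for relative entropy then gives

$$
\mathbb E(|v_i|-a)_+^2\le2\,\mathbb E\nu_i^2+Ce^{-a^2/4}.
$$

Choose a unit interval $\mathcal J\subset[0,\tau]$ containing $t$, and a smooth bump $\phi$ of fixed shape and integral one on $\mathcal J$. The equation of motion gives

$$
\int\phi F_z\,ds=\int(\phi-\phi')v_z\,ds-\sqrt2\int\phi\,dW_z .
$$

The Lipschitz bounds control the variation of $F_z$ over $\mathcal J$. Hence

$$
|F_z(t)|\le K+CK\sum_{z'\in N(z)}\int_{\mathcal J}|v_{z'}|\,ds+\sqrt2\,\Big|\int\phi\,dW_z\Big| .
$$

Truncate each velocity coordinate at $a=C\sqrt{\ln(2+Kn\tau)}$, and take $B$ to be a large multiple of $K^{3/2}a$. The last term is Gaussian with bounded variance in each coordinate. Squaring the excess over $B$, summing over $z$ and integrating over $t$ proves (A3).

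Let $C_1$ be a large absolute constant. If $\tau\ge L/(C_1K)$, then $\tau\ge1$ by the hypothesis on $L$, and $\Sigma/L\le C_1K\Sigma\tau/L^2$. Equations (A2) and (A3) then prove Eq. (1).

### 4. Short times

Suppose $\tau<L/(C_1K)$. Run two copies $x,x'$ with independent inputs $S,S'$ and the same initial state and noise. Let $e_k(t)$ be the largest value of $\|x_z(t)-x'_z(t)\|$ over cells at distance at least $k$ from the sources. In both regimes,

$$
e_k(t)\le27K\int_0^te_{k-1}(s)\,ds\qquad(k\ge1).
$$

We also have $e_0\le2\sqrt K(1+\tau)+2\sqrt{\Sigma\tau}$. In the overdamped case this follows from $\frac d{dt}\|x_z\|^2=2\langle x_z,\nu_z\rangle$. In the underdamped case it follows from $\|v_z\|^2-\dim v_z=-\langle v_z,\nu_z\rangle$, which gives $\|v_z\|\le\sqrt K+\sqrt{\sigma_z}$. Iterating, with $C_1$ large,

$$
e_{L-1}^2\le Ce^{-2L}(KL^2+\Sigma\tau).
$$

Form a hybrid process that equals the first copy on $V_0$ and the second copy elsewhere. Its drift differs from the machine's drift for input $S'$ only within distance one of $V_0$. The difference is at most $27Ke_{L-1}$ per cell in $L^2$.

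By Girsanov's theorem and data processing, the laws of $Z_{V_0}(\tau)$ under $S$ and $S'$ have mean relative entropy at most $Cn\tau K^2\sup_te_{L-1}^2$. By convexity this mean bounds $I_{V_0}(\tau)$. Since $n\le e^L$, Eq. (1) follows. ∎

## Appendix B: Hard instances for every layout

### 1. The matrices

After padding with an identity block, assume $d=4m$. Let $P,Q$ be $m\times m$ cyclic shift matrices, and let $\eta>0$ be a small constant. Set

$$
A=\begin{pmatrix}G_P&\eta E\\ \eta E^{\top}&G_Q\end{pmatrix},\qquad
G_P=\begin{pmatrix}\mathbb I&P/2\\P^{\top}/2&\mathbb I\end{pmatrix},\qquad
E=\begin{pmatrix}X&0\\0&Y\end{pmatrix}.
\tag{B1}
$$

The eigenvalues of $G_P$ are $1/2$ and $3/2$, and $G_P^{-1}=\frac43G_{-P}$.

The matrices $X,Y$ will have independent uniform entries $\pm m^{-1/2}$ in selected positions and zeros elsewhere. For an absolute constant $C_0$, we then have $\|E\|\le C_0$ with probability at least $1-e^{-m}$ [21]. On that event $\|A-\mathbb I\|\le3/4$ if $\eta\le1/(4C_0)$, so $A$ is valid for $\kappa\ge7$.

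View $A^{-1}$ as a $4\times4$ array of $m\times m$ blocks. When $Y=0$ and $\|E\|\le C_0$, expansion in $\eta$ gives

$$
(A^{-1})_{24}=-\tfrac49\eta\,P^{\top}XQ+O(\eta^2),\qquad
(A^{-1})_{23}=\tfrac89\eta\,P^{\top}X+O(\eta^2),
\tag{B2}
$$

with errors in operator norm.

### 2. Separating the relevant cells

Put $L=\lfloor\frac14(m^2/2K)^{1/D}\rfloor=\tilde\Omega(d^{2/D})$. At most $m^2/2$ inputs, and at most $m^2/2$ outputs, lie at distance less than $2L$ from any given cell. Consider three pairings.

- (a) Pair each entry of $X$ with its position in the output block $(A^{-1})_{24}$, as given by $P^{\top}XQ$.
- (b) Let $b$ be the $k$th basis vector of block 3. Pair each entry in column $k$ of $X$ with its position in block 2 of $A^{-1}b$, as given by $P^{\top}Xe_k$.
- (c) Pair $X_{ij}$ with the entry of $Y$ that occupies position $(i,j)$ in $PYQ^{\top}$.

Choose $P,Q,k$ uniformly at random. In each case one member of a pair can be held fixed while the other is uniform among $m^2$ possibilities. Hence some choice puts at least half of the pairs at distance at least $2L$. Fix that choice.

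Next tile space with cubes of side $L$, and color each red or blue by a fair coin. Keep a distant pair if its first member lies in a red cube and the $3^D$ cubes at and around its second member are blue. This has probability at least $2^{-28}$. Every kept first member is then at distance at least $L$ from every kept second member.

We may therefore fix $N$ such pairs, with $N\ge cm^2$ in cases (a) and (c), and $N\ge cm$ in case (b). The constant $c$ is absolute. These pairs determine the selected positions.

### 3. Lower bounds in Theorem 2

Use pairing (a) or (b) with $Y=0$. Let $S$ be uniform over the sign patterns with $\|X\|\le C_0$, so that $H(S)\ge(N-1)\ln2$.

Guess each sign of $X$ from the sign of its paired output, using (B2). A wrong guess requires a deviation of at least $c\eta/\sqrt m$ from the leading term. When the machine succeeds, the total squared deviation is at most $Cm(\varepsilon^2+\eta^4)$ in case (a) and $C(\varepsilon^2+\eta^4)$ in case (b). In both cases the number of wrong guesses is at most

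$$
CN(\varepsilon^2/\eta^2+\eta^2).
$$

Choose $\eta$, and then $\varepsilon_0$, so that this is below $N/100$.

Let $V_0$ be the set of cells holding the kept outputs, and let $h_2$ be the binary entropy. Fano's argument gives

$$
H(S\mid Z_{V_0}(\tau))\le\ln2+\tfrac13N\ln2+Nh_2(0.01).
$$

Thus $I(S;Z_{V_0}(\tau))\ge N/3$ for large $d$. Theorem 1 yields $\Sigma\tau=\tilde\Omega(NL^2)$, which is the claim for inverses and linear systems. The Lyapunov equation with $R=\mathbb I$ has solution $A^{-1}/2$, so it inherits the bound for inverses. ∎

## Appendix C: The digital cost of the determinant

### 1. From dissipation to communication

**Lemma C.** *Suppose Alice and Bob know all inputs of an admissible digital machine except those in two sets of cells at distance at least $L\ge20$. Alice knows the inputs in the first set and Bob those in the second. With shared randomness they can compute a designated output bit, exchanging $O((1+K^2\Sigma\tau/L^2)\log d)$ bits in expectation on each valid input.*

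*Proof.* In both regimes, the marginal law of $x_i$ obeys a continuity equation with velocity $\pm\mathbb E[\nu_i\mid x_i]$. This gives the speed limit

$$
\mathcal W_2\big(x_i(s),x_i(t)\big)^2\le(t-s)\int_s^t\mathbb E\nu_i^2\,dt'.
$$

By the two conditions in Sec. IV C, at most $K^2\Sigma\Delta$ firing operations have duration less than $\Delta$, for any $\Delta>0$.

Let $\phi(z)$ be the distance from $z$ to Alice's set. Choose a shared $r$ uniformly in $[0,L/8]$, and put

$$
a(t)=L-3-r-\frac{Lt}{8\tau}.
$$

Alice simulates the operations $(z,s,t)$ with $\phi(z)\le a(t)$. Bob simulates those with $L-\phi(z)\le a(t)$. These regions shrink with time, cover the machine, and exclude the other party's private cells.

Alice has all the bits that one of her operations reads unless

$$
a(s)-1<\phi(z)\le a(t).
$$

Call such an operation *crossing* for Alice, and make the symmetric definition for Bob. Since $a\ge3L/4-3$, an operation that is crossing for one party is simulated by the other and is not crossing there.

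A crossing operation has $t-s<8\tau/L$. A given operation is crossing for some party with probability at most $16/L$. The expected number of crossing operations that fire is therefore at most $128K^2\Sigma\tau/L^2$.

It remains to communicate only these. Order the operations by their end times, breaking ties in a fixed way. The parties keep a common list, initially empty. In each round, each party simulates its region on the assumption that its unlisted crossing operations do not fire. It then names the first unlisted operation, if any, that fires in this simulation and is crossing for the other party. The earlier of the named operations joins the list.

By induction, both simulations are correct up to the first unlisted crossing operation that truly fires, and that operation is the one added. When neither party names an operation, both simulations are correct. Each round costs $O(\log d)$ bits, and one of the parties ends up knowing the output. ∎

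### 2. Lower bound in Theorem 4

We use the following result [13, Theorem 2.7]. Alice and Bob receive independent uniform $\mathsf x,\mathsf y\in\{\pm1\}^N$ and must find the sign of $\mathsf x\cdot\mathsf y$. Errors count only when $|\mathsf x\cdot\mathsf y|\ge2\sqrt N$. There is an absolute constant $\delta_0>0$ such that error probability at most $\delta_0$ requires $\Omega(N)$ bits of communication.

Use pairing (c), and put $\mathsf x/\sqrt m$ and $\mathsf y/\sqrt m$ in the paired positions of $X$ and $Y$. With $\Gamma=G_P^{-1}EG_Q^{-1}E^{\top}$,

$$
\det A=\det G_P\,\det G_Q\,\det(\mathbb I-\eta^2\Gamma),\qquad
\operatorname{tr}\Gamma=\frac{16}9\Big(\frac{2N}m+\frac{\mathsf x\cdot\mathsf y}{2m}\Big).
$$

For small $\eta$ and $\|E\|\le C_0+1$, it follows that

$$
\ln\det A=\xi_0-\frac{8\eta^2}{9m}\,\mathsf x\cdot\mathsf y+\mathcal R,\qquad
\mathcal R=-\sum_{j\ge2}\frac{\eta^{2j}}j\operatorname{tr}\Gamma^j,
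\tag{C1}
$$

where $\xi_0$ does not depend on the signs. Set $\mathcal R=0$ when $\|E\|>C_0+1$.

Differentiate the series term by term. The gradient of $\mathcal R$ with respect to $E$ has operator norm $O(\eta^4)$, hence squared Frobenius norm $O(m\eta^8)$. The second derivative in any single entry is $O(\eta^4)$. A sign flip changes one entry by $2/\sqrt m$.

When $\|E\|\le C_0$, the squared changes of $\mathcal R$ under the $2N$ possible flips therefore sum to $O(\eta^8)$. Otherwise the sum is polynomial in $m$, and this case has probability at most $e^{-m}$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal R\le C\eta^8+o(1)$.

Choose the threshold $\xi=\xi_0+\mathbb E\mathcal R$. It lies within $O(1)$ of a typical value of $\ln\det A$, so it is in the allowed range. If $|\mathsf x\cdot\mathsf y|\ge2\sqrt N$, the middle term of (C1) has magnitude at least $c\eta^2$. By Chebyshev's inequality, $|\mathcal R-\mathbb E\mathcal R|$ exceeds half of this with probability at most $C\eta^4+o(1)$.

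Fix $\eta$ so that $C\eta^4<\delta_0/3$, and take $\varepsilon_0\le c\eta^2/2$. Outside an event of probability $\delta_0/2$, every pair with $|\mathsf x\cdot\mathsf y|\ge2\sqrt N$ gives a valid determinant comparison, and its answer reveals the sign of $\mathsf x\cdot\mathsf y$.

Run the protocol of Lemma C, stopping it at twenty times its bound on expected communication. A majority vote over a constant number of repetitions makes the total error at most $\delta_0$. Hence

$$
(1+K^2\Sigma\tau/L^2)\log d\ge cN .
$$

Since $N=\Omega(d^2)$ and $L=\tilde\Omega(d^{2/D})$, the lower bound follows. ∎

## Appendix D: Two tools for constructing machines

### 1. Slow driving

The next lemma bounds the dissipation of a machine that nearly follows a prescribed path of distributions. It needs no mixing-time estimate.

**Lemma D1.** *Consider an admissible overdamped machine with $|F|\le\mathrm{poly}(d)(1+|x|)$ and $x\cdot F\le\mathrm{poly}(d)|x|$. Let $\pi_t$ be positive densities with $\pi_0=\mathcal N(0,\mathbb I)$ and $\partial_t\pi+\nabla\cdot(\pi\mathbf v)=0$. Assume the following.*

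1. *The functions $\ln\pi_t$ and $\mathbf v_t$ are smooth in $x$, with derivatives of polynomial growth uniformly in $t$. Also $|\mathbf v|+|\nabla\ln\pi|\le\mathrm{poly}(d)(1+|x|)^2$ and $\mathbb E_{\pi_t}|x|^8\le\mathrm{poly}(d)$.*
2. *Outside a set of negligible $\pi_t$-probability, $g_t:=|\mathbf v_t|^2+|F-\nabla\ln\pi_t|^2$ is at most a number $\bar g(t)$. Here $\int_0^\tau\bar g\,dt\le\alpha$ and $1/\mathrm{poly}(d)\le\alpha\le1$.*

*Then for large $d$ we have $\Sigma\le18\alpha$, and $\mathrm{KL}(p_t\|\pi_t)\le3\alpha$ for all $t$.*

*Proof.* Put $\mathbf w=\mathbf v+\nabla\ln\pi-F$, so that $|\mathbf w|^2\le2g$. The densities $\pi_t$ solve the Fokker–Planck equation with drift $F+\mathbf w$. By the superposition principle [22], a solution with integrable drift is the family of marginals of a diffusion with that drift. Call its path law $\mathbb Q$, and call the machine's path law $\mathbb P$.

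Let $\mathcal A=\int_0^\tau g_t(x(t))\,dt$. By Cauchy–Schwarz, the exceptional sets contribute a negligible amount to $\mathbb E_{\mathbb Q}\mathcal A$. Hence $\mathbb Q(\mathcal A\ge2\alpha)$ is negligible.

Stop both processes when the running integral reaches $2\alpha$. By Girsanov's theorem, the stopped density $d\mathbb P/d\mathbb Q$ has second moment at most $e^{2\alpha}$. Thus $\mathbb P(\mathcal A\ge2\alpha)$ is also negligible. The bound on $x\cdot F$ gives polynomial moments under $\mathbb P$, by Itô's formula. Another use of Cauchy–Schwarz gives $\mathbb E_{\mathbb P}\mathcal A\le3\alpha$.

Write $\mathbf r=\nabla\ln(p/\pi)$. The two Fokker–Planck equations give

$$
\frac d{dt}\mathrm{KL}(p_t\|\pi_t)=-\mathbb E_p|\mathbf r|^2-\mathbb E_p[\mathbf w\cdot\mathbf r]\le-\tfrac12\mathbb E_p|\mathbf r|^2+\mathbb E_p\,g .
$$

So $\mathrm{KL}\le3\alpha$ and $\int\mathbb E_p|\mathbf r|^2dt\le6\alpha$. Finally $\nu=(F-\nabla\ln\pi)-\mathbf r$, whence $\Sigma\le6\alpha+12\alpha$. ∎

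### 2. A local network that multiplies by $M$

Pad $A$ with an identity block so that $d=8^k$. A *layered network* is a set of coordinates with weighted bonds from each layer to the next. For $q\le p$, its transfer matrix $G_{pq}$ is the product of the bond matrices from layer $q$ to layer $p$. If layer $p$ has $n_p$ coordinates, put $\omega_p=(n_p/d)^{1/4}$.

**Lemma D2.** *For symmetric $M$ with $\|M\|\le1$, there is a layered network whose first-to-last transfer matrix is $M$. It occupies a cube of $d^2$ cells with $\tilde O(1)$ coordinates per cell, in a layout independent of $M$. Its bonds have bounded weights and join equal or adjacent cells. The entry $M_{ij}$ affects only bonds inside one cell. The $i$th coordinates of the first and last layers share a cell $z_i$. Moreover,*

$$
\|G_{pq}\|\le\omega_p\omega_q,\qquad \|G_{pq}\|_F\le\sqrt d\,\omega_p\omega_q,\qquad \sum_p\omega_p^2=O(d^{2/D}).
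\tag{D1}
$$

*Proof.* *Layout.* Split the matrix recursively into $8\times8$ arrays of blocks, and split the cube recursively into 64 subcubes. A block of size $8^j$ gets a cube of side $s_j=8^{2j/D}$. Place each block below the diagonal in the cube of its transpose.

Give each block one terminal for each of its columns and one for each of its rows, at independent uniform cells of its cube. At the top level, put both terminals with index $i$ in the same random cell $z_i$. Join each column terminal to the corresponding terminals of the eight sub-blocks that meet that column. This is the *fan-out*. Join the row terminals in the same way with directions reversed. This is the *fan-in*.

Each connection is a wire made of $D$ axis-parallel legs, beginning and ending inside the cells of its terminals. By detours along the same lines and by repeating cells, give all wires at level $j$ the same length $O(s_j)$, with $O(1)$ coordinates in any cell.

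A wire meets a given cell with probability $O(s_j^{1-D})$. A block has $8^j\le s_j^{D-1}$ columns, and the wires of different columns are independent. The same holds for rows. By Chernoff's bound and a union bound, some placement has $O(\log d)$ coordinates per cell at every level.

*Weights.* Bonds at which the layer size changes have weight $8^{-1/4}$, and the other wire bonds have weight one. In the $1\times1$ block $(i,j)$, join the column terminal to the row terminal by a chain of $k$ bonds. Their weights have equal magnitudes and product $\sqrt d\,M_{ij}$, so each magnitude is at most $\sqrt8$. The total transfer matrix is $d^{-1/4}\cdot\sqrt d\,M\cdot d^{-1/4}=M$.

*Norms.* There are three cases, and the rest are their transposes.

1. Both layers lie in the fan-out. Then $G_{pq}$ has $d\omega_q^4$ columns with disjoint supports, each of norm $\omega_p/\omega_q$. Both bounds follow, since $\omega_q\ge1$.
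2. Layer $p$ lies in the chains, so $\omega_p=d^{1/4}$. The columns again have disjoint supports. Row $(i,j)$ has one entry, of magnitude $\omega_qd^{-1/4}(\sqrt d|M_{ij}|)^a$, with a common $a\in[0,1]$. Concavity gives $\sum_i(dM_{ij}^2)^a\le d$ for each $j$, which yields both bounds.
3. Layer $q$ lies in the fan-out and layer $p$ in the fan-in. Then $G_{pq}$ is $\omega_p\omega_q$ times a direct sum of submatrices that partition $M$. Use $\|M\|\le1$ and $\|M\|_F\le\sqrt d$.

Finally, since $2/D>1/2$,

$$
\sum_p\omega_p^2=O\Big(k\sqrt d+\sum_{j\le k}s_j\,8^{(k-j)/2}\Big)=O(d^{2/D}).\qquad∎
$$

## Appendix E: Analysis of the weighing protocol

Constants in this appendix may depend on $\kappa$ and $\varepsilon$. Put $f_i=(\ln A)_{ii}$ and $f=\sum_if_i=\ln\det A$. Note that $|f_i|\le\ln\kappa$.

### 1. The network

Let $J=\lceil\ln^2d\rceil$. A *port* is a vector of $d$ coordinates, with the $i$th coordinate in cell $z_i$. Introduce ports $u_0,\dots,u_J$, and further ports $u_{r,l}$ and $o_r$ for $0\le r<J$ and $1\le l\le J$. Write $u_{r,0}=u_r$. For a diagonal matrix $\Theta$, connect the ports by the rules

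$$
u_{r,l}\leftarrow Mu_{r,l-1},\qquad
o_r\leftarrow\sum_{l=1}^J\frac{(-1)^{l+1}}l\,u_{r,l},\qquad
u_{r+1}\leftarrow\frac{\Theta o_r}{r+1},\qquad
u_0\leftarrow-\sum_{r=1}^Ju_r .
$$

Each rule of the first kind uses its own copy of the network in Lemma D2, with the same layout. The other rules are bonds inside the cells $z_i$. Let $x$ collect all these coordinates, let $\mathsf W(\Theta)$ be the matrix of all bond weights, and put $T(\Theta)=\mathbb I-\mathsf W(\Theta)$.

**Lemma E.** *Suppose $\|\Theta\|=O(1)$. Then*

$$
\ln\det T(\Theta)=\sum_i\Theta_{ii}f_i+\text{negligible},
\tag{E1}
$$

*and the gradient of the error is also negligible. If $\Pi$ is the projection onto the ports, then*

$$
\|T^{-1}\|_F=\tilde O(d^{1/2+2/D}),\qquad \|\Pi T^{-1}\|+\|T^{-1}\Pi\|=\tilde O(d^{1/D}).
\tag{E2}
$$

*Let $\ell$ be at least the length of the longest directed path when $\Theta=0$. The Frobenius bound also holds for $(\mathbb I-\lambda\mathsf W(0))^{-1}$, for all complex $|\lambda|\le1+1/\ell$.*

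*Proof.* Let $\Lambda=\sum_{l=1}^J(-1)^{l+1}M^l/l$. Deleting $u_0$ leaves an acyclic network, whose block of $T$ is triangular with unit diagonal. Taking the Schur complement gives

$$
\det T=\det\sum_{r=0}^J\frac{(\Theta\Lambda)^r}{r!}.
\tag{E3}
$$

The matrix on the right differs negligibly from $\exp(\Theta\ln A)$, whose inverse is bounded. This proves (E1). The estimate holds for complex $\Theta$ as well, so Cauchy's formula bounds the gradient.

Now eliminate only the interiors of the multiplier networks. The Schur complement $T_0$ acts on the ports and is given by the four rules above. Forward substitution from any port has bounded transfer matrices, because $\sum_l\|M\|^l$ and $\sum_r\|\Theta\Lambda\|^r/r!$ are bounded. Closing the loop uses the bounded inverse of the matrix in (E3). So every $d\times d$ block of $T_0^{-1}$ has norm $O(1)$, and $\|T_0^{-1}\|=\tilde O(1)$.

Block inversion gives

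$$
T^{-1}=G_{\rm int}+G_{\rm out}T_0^{-1}G_{\rm in}.
$$

Here $G_{\rm int}$ consists of the transfer matrices between interior layers of each multiplier. The matrices $G_{\rm out}$ and $G_{\rm in}$ consist of the identity on the ports together with the transfers out of and into the ports, respectively. By (D1),

$$
\|G_{\rm int}\|_F^2\le J^2d\Big(\sum_p\omega_p^2\Big)^2,\qquad \|G_{\rm out}\|^2+\|G_{\rm in}\|^2=\tilde O(d^{2/D}).
$$

Since $T_0$ has dimension $\tilde O(d)$, this proves (E2).

At $\Theta=0$ the network is acyclic. The factor $\lambda$ multiplies each $G_{pq}$ by $\lambda^{p-q}$, which has modulus at most $e$. Each block of $T_0^{-1}$ is a sum over at most $J$ routes between ports, and each route has norm at most $e$. The same estimates therefore apply. ∎

### 2. The lever and the potential

Take a complete 8-ary tree with leaves at $z_1,\dots,z_d$. Place its other vertices at random cells of the cube, and replace its edges by wires of equal length $\Theta(d^{2/D})$. The congestion estimate in Lemma D2 applies to each level, and it can be met simultaneously with the earlier one.

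The resulting tree has depth $h=\tilde\Theta(d^{2/D})$. Node $j$ has a coordinate $y_j$, a parent $j'$, and $m_j$ leaves at or below it. The root is node $0$ and the leaves are nodes $1,\dots,d$. Define

$$
w_j=\sqrt{m_jh}\,\ln d,\qquad \theta_j=y_j/w_j .
$$

At each depth the $m_j$ sum to $d$, so $\sum_jw_j^2=\tilde O(d^{1+4/D})$.

Let $\beta=3/\varepsilon$. Let $\chi$ be a smooth, compactly supported function that equals the identity on $[-\beta-2,\beta+2]$. Let $e^{-\varphi_a}$ be the density of $a\gamma+\zeta$, where $\gamma$ is uniform on $[-1,1]$ and $\zeta$ is an independent standard Gaussian. With $\Theta=\mathrm{diag}(\chi(\theta_1),\dots,\chi(\theta_d))$, the potential is

$$
U=\tfrac12\big|(\mathbb I-\lambda\mathsf W(s\Theta))x\big|^2
+\tfrac12\sum_{j\ne0}\Big(y_j-\lambda\frac{w_j}{w_{j'}}y_{j'}\Big)^2
+\varphi_{\lambda\beta w_0}(y_0)-s\xi\theta_0 .
\tag{E4}
$$

At $\lambda=s=0$ its Gibbs state is the standard Gaussian.

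Choose $\ell=\tilde O(d^{2/D})$ as in Lemma E, with $\ell>h$. In the first half of the run, $s=0$ and $\ln(1+1/\ell-\lambda)$ is affine in time. In the second half, $\lambda=1$ and $\ln(s+1/d)$ is affine in time.

One modification is needed to bound the stiffness. The terms of (E4) that couple $x$ to $y$ are bounded multiples of $\chi(\theta_i)x_ax_{a'}$ and $\chi(\theta_i)^2x_a^2$, where $a,a'$ are port coordinates in cell $z_i$. In these terms only, replace each $x_a$ by $x_*\chi(x_a/x_*)$. Here $x_*=\tilde O(d^{1/D})$ is $\ln d$ times the bound on $\|\Pi T^{-1}\|$ in (E2).

Since $x_*/w_i=\tilde O(1)$, the modified terms have polylogarithmic Hessians. Also $0\le\varphi_a''\le1$, because $e^{-\varphi_a}$ is a log-concave density convolved with a standard Gaussian. The remaining terms are linear or quadratic, and the quadratic ones have bounded weights and polylogarithmic degree. Every term involves at most two adjacent cells, so the machine is admissible.

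Its force is minus a positive semidefinite linear map plus a polynomially bounded term. It therefore meets the force conditions of Lemma D1.

### 3. A reference path

We construct a random path $Z(t)=(x,y)$ from fixed independent random variables. The symbols $\zeta$ and $\zeta_j$ denote standard Gaussians. We take $\pi_t$ to be the law of $Z(t)$ and set $\mathbf v=\mathbb E[\dot Z\mid Z]$, so the continuity equation holds.

*First half.* Put

$$
x=(\mathbb I-\lambda\mathsf W(0))^{-1}\zeta,\qquad y_0=\lambda\beta w_0\gamma+\zeta_0,\qquad y_j=\lambda\frac{w_j}{w_{j'}}y_{j'}+\zeta_j .
$$

This is exactly the Gibbs state of $U$. The vector $Z$ is a polynomial in $\lambda$. For complex $|\lambda|\le1+1/\ell$, each $\theta_j$ is the sum of a bounded variable and a Gaussian of variance $O(1/\ln^2d)$. Together with Lemma E, this gives $\|Z\|_{L^p}\le\sqrt p\,\tilde O(d^{1/2+2/D})$ on that disk, for all $p\ge2$. By Cauchy's formula,

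$$
\|\partial_\lambda Z\|_{L^p}\le\frac{\sqrt p\;\tilde O(d^{1/2+2/D})}{1+1/\ell-\lambda}.
\tag{E5}
$$

*Second half.* Tilt the final law of $y$ from the first half by the factor $\exp(s\xi\theta_0-s\sum_{i=1}^df_i\theta_i)$. Given $y$, put $x=T(s\Theta)^{-1}\zeta$.

The tilted law is explicit, because $\theta_0$ and the increments $\theta_j-\theta_{j'}$ are independent and the tilt is linear in them. Let $\bar f_j$ be the sum of $f_i$ over the leaves at or below $j$. Then

$$
\theta_0=\beta\gamma_\rho+\frac{\zeta_0}{w_0}+\frac{s(\xi-f)}{w_0^2},\qquad
\theta_j-\theta_{j'}=\frac{\zeta_j}{w_j}-\frac{s\bar f_j}{w_j^2}.
\tag{E6}
$$

Here $\rho=\beta s(\xi-f)$, and $\gamma_\rho$ has density proportional to $e^{\rho\gamma}$ on $[-1,1]$.

Along a path from the root, the Gaussian increments have total variance at most $1/\ln^2d$. The deterministic increments sum to at most $\ln\kappa/\ln^2d$ in magnitude. Hence all $|\theta_i|<\beta+2$ except with negligible probability. By (E2), all port coordinates are also smaller than $x_*$ except with negligible probability.

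On this event no cutoff is active, and

$$
-\ln\pi=U+\Big[s\sum_if_i\theta_i-\ln\det T(s\Theta)\Big]+\text{const}.
$$

By (E1), $F-\nabla\ln\pi$ is negligible there.

To bound the speed, couple the variables $\gamma_\rho$ through one uniform $\upsilon\in[0,1]$, with $\gamma=\gamma_0=2\upsilon-1$:

$$
\gamma_\rho=\psi(\rho)/\rho,\qquad \psi(\rho)=\ln\big((1-\upsilon)e^{-\rho}+\upsilon e^{\rho}\big).
$$

We have $\psi(0)=0$, $|\psi'|\le1$ and $0\le\psi''\le1$. Therefore $|\partial_\rho\gamma_\rho|\le\min(1/2,\,2/|\rho|)$. Since $|\xi-f|=O(d)$, Eq. (E6) gives

$$
|\partial_s\theta_j|\le\frac C{s+1/d},\qquad |\partial_sy|\le\frac{\tilde O(d^{1/2+2/D})}{s+1/d}.
\tag{E7}
$$

It follows that the total derivative $T'$ of $T(s\Theta)$ with respect to $s$ has bounded norm. It also satisfies $T'=\Pi T'\Pi$, and so has rank $\tilde O(d)$. By (E2),

$$
\|T^{-1}T'T^{-1}\|_F=\tilde O(d^{1/2+2/D}).
\tag{E8}
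$$

Finally $\partial_sx=-T^{-1}T'T^{-1}\zeta$, and $\zeta$ is independent of the lever variables.

### 4. Dissipation and readout

With the chosen schedule, (E5), (E7) and (E8) give

$$
\|\dot Z\|_{L^p}\le\sqrt p\;\tilde O(d^{1/2+2/D})/\tau
$$

throughout the run. By Jensen's inequality the same bound holds for $\mathbf v$. Taking $p=\ln^2d$ in Markov's inequality shows that $|\mathbf v|=\tilde O(d^{1/2+2/D})/\tau$ outside a negligible set.

The regularity assumption of Lemma D1 also holds. In each half, $\dot Z$ is a smooth function of $Z$ and $\upsilon$ that grows at most linearly in $Z$, with coefficients polynomially bounded in $d$. The conditional law of $\upsilon$ given $Z$ depends only on $y_0$, through a Gaussian likelihood, so $\mathbf v$ inherits these properties. The bounds on $\ln\pi$ follow from its explicit form and (E2).

Lemma D1 therefore applies with $\alpha=\tau_0/(100\tau)$, for a suitable $\tau_0=\tilde O(d^{1+4/D})$. For $\tau\ge\tau_0$ it gives $\Sigma\le\tau_0/\tau$. By Pinsker's inequality, the final state is within total variation distance $0.13$ of $\pi_\tau$.

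Suppose $\xi-f\ge\varepsilon$. At $s=1$ we have $\rho\ge3$, so

$$
\mathbb P(\gamma_\rho<0.1)\le\frac{e^{0.3}-e^{-3}}{e^3-e^{-3}}<0.07 .
$$

The other two terms of $\theta_0$ in (E6) tend to zero in probability. The machine thus ends with $y_0>0$ with probability at least $0.8-o(1)$. The case $\xi-f\le-\varepsilon$ is symmetric. This proves Theorem 3. ∎

## Appendix F: Matching digital machines

Encode a bit by the two levels $0$ and $\Delta=\ln d$. For a gate $i$ of bounded fan-in, let $\psi_i(x)\in[0,1]$ be a smooth function that equals the gate's Boolean value whenever each argument is within $\Delta/3$ of a level. It can be chosen so that $\Delta\psi_i$ has bounded gradient. All arithmetic below uses fixed-point words of polylogarithmic length.

### 1. Inverse, Lyapunov equation and determinant

Two $d\times d$ matrices over a ring can be multiplied in $O(d^{2/D})$ steps on a $D$-dimensional mesh of $O(d^2)$ processors. For $D=2$ this is the standard systolic algorithm, and for $D=3$ it is Theorem 2 of Ref. [14]. Working modulo a sufficiently large prime gives exact fixed-point products, which we then round.

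Each problem reduces to $\tilde O(1)$ such products and, for the determinant, one global sum. For the inverse, sum the series $\sum_l(-M)^l$. For the Lyapunov equation, iterate the contraction $\Xi\leftarrow(R-M\Xi-\Xi M)/2$. For the determinant, compute $\operatorname{tr}\Lambda$. In each case we obtain a local synchronous Boolean circuit with $\tilde O(d^2)$ registers that runs for $\tilde O(d^{2/D})$ steps.

Keep two copies of each register and use phases of duration $2$. In each phase one copy is computed from the other, while the other copy applies the identity gate to itself. Use the forces $F_i=-x_i+\Delta\psi_i(x)$.

Then $x_i=\bar x_i+\tilde x_i$, where $\tilde x_i$ is a stationary Ornstein–Uhlenbeck process and $\bar x_i\in[0,\Delta]$ solves $\dot{\bar x}_i=-\bar x_i+\Delta\psi_i$. Except with negligible probability, $|\tilde x_i|\le\Delta/6$ for all $i$ throughout the run. Since $e^{-2}<1/6$, induction shows that every phase ends with each coordinate within $\Delta/3$ of its correct level. The machine is thus digital and correct.

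By (A4), each coordinate produces entropy at rate at most $2\mathbb EF_i^2+42K=\tilde O(1)$. Hence $\Sigma=\tilde O(d^2\tau)$ with $\tau=\tilde O(d^{2/D})$, and $\Sigma\tau=\tilde O(d^{2+4/D})$.

### 2. Linear systems

A constant number of iterations $u\leftarrow b-Mu$ reaches the required accuracy. Carry out each on a fresh copy of the layout in Lemma D2. Words are copied along the fan-out, multiplied by $M_{ij}$ in the cell of that entry, and added along the fan-in.

Layer $p$ of the layout becomes $\tilde O(1)$ layers of $\tilde O(n_p)$ Boolean gates. If gate layer $l$ has $N_l$ gates, then (D1) gives

$$
\sum_l\sqrt{N_l}=\tilde O\Big(\sqrt d\sum_p\omega_p^2\Big)=\tilde O(d^{1/2+2/D}).
$$

Give every gate its own coordinate, with force $F_i=-x_i+\Delta\lambda_i(t)\psi_i(x)$. The layers are activated in order. For a gate in layer $l$, the factor $\lambda_i$ rises linearly from $0$ to $1$ during a slot of length $\tau_l\propto\sqrt{N_l}$, and then stays at $1$.

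Let $q_i\in\{0,1\}$ be the correct value of gate $i$. Take $\pi_t$ to be Gaussian with identity covariance and means $\Delta\lambda_i(t)q_i$. Then $F=\nabla\ln\pi$ outside a negligible set, and

$$
\int_0^\tau|\mathbf v|^2dt\le\Delta^2\sum_l\frac{N_l}{\tau_l}=\frac{\Delta^2}\tau\Big(\sum_l\sqrt{N_l}\Big)^2=\frac{\tilde O(d^{1+4/D})}\tau .
$$

Choose $\tau=\tilde O(d^{1+4/D})$ so that this is at most $0.01$. Lemma D1 gives $\Sigma\le1$, and it keeps the state within total variation distance $0.13$ of $\pi_t$ at every time.

The output is therefore correct with probability above $2/3$. Each gate with $q_i=1$ fires once and moves the law of its coordinate a Wasserstein distance of order $\Delta$, so the machine is digital. This completes the proofs of Theorems 2 and 4. ∎
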